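# Stationary Optimal Policies for Arbitrary State Markovian Decision Processes with Sublinear Relative Costs

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose a controlled process is to be run for $n$ stages at least expected cost. That cost depends on the starting state. Ross obtained a stationary policy with least long run average cost by assuming, among other things, that the differences between starting states stay bounded as $n$ grows. We assume only that they are uniformly $o(n)$.

The state space is Borel and the costs are bounded. The action set is finite, or compact with the usual continuity conditions in the action. We prove that for each initial distribution some randomized stationary policy attains the optimal average cost with probability one. If the transitions have densities with respect to one $\sigma$-finite measure, as they do on a denumerable space, a single policy does this from every state.

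Examples show that neither randomization nor, without densities, an exceptional set of initial states can be avoided, however slowly the differences grow.

## 1. Introduction

The state space $\mathcal X$ is a Borel subset of a complete separable metric space, and the action space $A$ is compact metric. Action $a$ in state $x$ costs $C(x,a)$ and leads to a new state with law $P(\cdot\mid x,a)$. The function $C$ is bounded and Borel, and $P$ is a Borel kernel. For each $x$ and each Borel set $B$, we assume that $C(x,\cdot)$ is lower semicontinuous and $P(B\mid x,\cdot)$ is continuous. These two conditions are automatic for finite $A$, the case treated by Ross [16]. No continuity in $x$ is assumed.

Policies are Borel, and may randomize and use the whole history. A *stationary* policy is a kernel $R(da\mid x)$. It is *deterministic* if every $R(\cdot\mid x)$ is a point mass. With $X_t$ and $\Delta_t$ the state and action at time $t$, put
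$$S_n=\sum_{t<n}C(X_t,\Delta_t),\qquad \phi(x,R)=\limsup_{n\to\infty}\frac1n\mathbf E_x^RS_n .$$
A policy is *optimal from $x$* if it minimizes $\phi(x,\cdot)$ over all policies. We write $\|\cdot\|$ for the supremum norm of a function and for the total variation norm of a measure.

For bounded Borel $h$ let $Ph(x,a)=\int h(y)P(dy\mid x,a)$ and $Th(x)=\min_a\{C(x,a)+Ph(x,a)\}$. The function $Th$ is Borel, and the minimum is attained by a Borel choice of action [2]. The least $n$-stage cost is $g_n=T^n0$. The least $\beta$-discounted cost is the bounded solution of $\psi_\beta=T(\beta\psi_\beta)$. Relative to a reference state $0$, define
$$f_n=g_n-g_n(0),\qquad f_\beta=\psi_\beta-\psi_\beta(0).$$

Ross [16], extending work of Derman [3], proved that a stationary deterministic optimal policy exists when $\{f_n\}$ or $\{f_\beta\}$ is uniformly bounded and equicontinuous. Sennott [19] and Schäl [18] showed that pointwise bounds on $\psi_\beta-\inf\psi_\beta$, uniform in $\beta$, suffice without equicontinuity. Their conditions have since been weakened or varied in [5], [6] and [21]. These papers allow unbounded costs, and they obtain their policies from the optimality inequality $g+h\ge Th$, where $g$ is the optimal average cost. A second method, used in [9] and [22], produces an invariant distribution of least cost. Without further assumptions, stationary policies may fail to be optimal [7], or even nearly optimal [17]; see also [14].

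Here we replace boundedness and equicontinuity by the following condition.

**Assumption (I):** $\displaystyle\liminf_{n\to\infty}\|f_n\|/n=0$.

It is easy to get $\varepsilon$-optimal stationary policies from (I). The difficulty is exact optimality. Under (I) the optimality inequality may have no solution bounded below, and no invariant distribution need attain the optimal cost, so neither method above applies.

In Section 2 we show that an exactly optimal stationary policy nevertheless exists for each initial distribution, and for all initial states at once when there are densities. In Section 3 we show that the qualifications in this statement cannot be removed by any unbounded growth condition on $\|f_n\|$.

## 2. Stationary Optimal Policies

We first record some elementary consequences of (I). Taking minima and maxima of iterates, as in the next proof, is a standard device for monotone operators; see [8].

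**Lemma 1:** The following are equivalent:

(i) Assumption (I);

(ii) $\liminf_{\beta\uparrow1}(1-\beta)\|f_\beta\|=0$;

(iii) there is a constant $g$ such that, for each $\varepsilon>0$, there are bounded Borel functions $h,l$ with
$$Th\le h+g+\varepsilon,\qquad Tl\ge l+g-\varepsilon. \tag{1}$$

When they hold, $g_n/n\to g$ and $(1-\beta)\psi_\beta\to g$ uniformly. Moreover, for every policy $R$ and initial state $x$, $\liminf S_n/n\ge g$ almost surely, and $\phi(x,R)\ge g$.

**Proof:** The sequence $\sup g_n$ is subadditive and $\inf g_n$ is superadditive. After division by $n$ both converge, and under (i) they have a common limit $g$. Choose $n$ with $\|g_n-ng\|\le n\varepsilon$. Since $T$ is monotone and commutes with adding constants, (1) holds for
$$h=\min_{0\le i<n}\{g_i-i(g+\varepsilon)\},\qquad l=\max_{0\le i<n}\{g_i-i(g-\varepsilon)\}.$$

Iterating (1) gives $g_n\le n(g+\varepsilon)+2\|h\|$ and $\psi_\beta\le(g+\varepsilon)/(1-\beta)+2\|h\|$, with corresponding lower bounds. Thus (iii) implies both uniform limits, and hence (i) and (ii).

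The discounted equation gives $\|Tf_\beta-f_\beta-(1-\beta)\psi_\beta(0)\|\le(1-\beta)\|f_\beta\|$. By iteration, $\limsup\|f_n\|/n\le2(1-\beta)\|f_\beta\|$. So (ii) implies (i).

Finally, under any policy,
$$S_n\ge n(g-\varepsilon)-2\|l\|+\sum_{t<n}[\,l(X_{t+1})-Pl(X_t,\Delta_t)\,].$$
The last sum is a martingale with bounded increments, so it has mean zero and is almost surely $o(n)$. QED.

**Theorem 1:** Suppose (I) holds, and let $g$ be as in Lemma 1.

(i) For every probability measure $\nu$ on $\mathcal X$ there is a stationary policy $R^*$ such that, for $\nu$-almost every $x$,
$$\mathbf P_x^{R^*}\{S_n/n\to g\}=1\qquad\text{and}\qquad\phi(x,R^*)=g=\min_R\phi(x,R). \tag{2}$$
In particular, each initial state has a stationary optimal policy.

(ii) If all the laws $P(\cdot\mid x,a)$ are absolutely continuous with respect to one $\sigma$-finite measure, then one stationary policy satisfies (2) for every $x$. This includes all denumerable $\mathcal X$.

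The proof divides the state space according to the invariant measures it carries. Where one of them has cost $g$, we use it. Where those of fully randomized policies have costs bounded away from $g$, or do not exist, we improve a policy by successive small changes (Lemmas 3–5). Where their costs approach $g$ without attaining it, we add them up to form an infinite invariant measure (Lemma 6).

Reading a policy off an occupation measure is a familiar idea [1], [4]. In Lemma 4 we apply it to exponentially weighted measures. The construction of a stationary policy by successive modifications is in the spirit of Ornstein [15].

We use four known results.

* **Komlós's theorem [11].** An $L^1$-bounded sequence has a subsequence such that its Cesàro means, and those of every further subsequence, converge almost everywhere to one integrable function.
* **The minimax theorem [20].** Let two convex subsets of topological vector spaces be given, one of them compact. For a function that is affine and continuous in each variable separately, $\sup\inf=\inf\sup$.
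* **The ergodic theorem [12].** For a transformation preserving a $\sigma$-finite measure, the averages of an integrable function converge almost everywhere to an integrable function. If the measure is finite, the integral is preserved.
* **Hoeffding's bound [10].** If $|\xi_t|\le B$ and each $\xi_t$ has nonpositive conditional mean given the past, then
$$\mathbf E\exp\Big(\theta\sum_{t<n}\xi_t\Big)\le\exp(n\theta^2B^2/2),\qquad\theta>0. \tag{3}$$

For the rest of this section assume (I), fix $\nu$, and shift and scale the costs so that $g=0$ and $|C|\le1$.

Fix a countable dense set $A_0\subset A$. A stationary policy is *fully randomized* if at every state it gives positive probability to every point of $A_0$. Choose one such policy $R^0$, and put
$$m=\sum_{t\ge0}2^{-t-1}\mathbf P_\nu^{R^0}\{X_t\in\cdot\}.$$
Then $\nu\le2m$. From now on "a.e." refers to $m$, and sets are identified when they differ by a null set.

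If $m(B)=0$, then for a.e. $x$ we have $P(B\mid x,a)=0$ for all $a\in A_0$, and so by continuity for all $a$. Consequently, if $X_0$ has law $m$, the law of each $X_t$ is absolutely continuous with respect to $m$ under every policy.

For a finite measure $\mu$ on $\mathcal X\times A$, let $\bar\mu$ be its state marginal. Write $\mu P=\int P(\cdot\mid x,a)\,d\mu$ and $\mu(C)=\int C\,d\mu$. We use the following terms.

* $\mu$ is a *flow* if $\bar\mu\ll m$ and $\mu P=\bar\mu$. The zero measure is allowed.
* The *support* of a flow is $\{d\bar\mu/dm>0\}$. A set containing the support *carries* the flow.
* A flow is *full* if $\mu(dx,da)=\bar\mu(dx)R(da\mid x)$ with $R$ fully randomized.
* A Borel set $B$ is *closed* if, for a.e. $x\in B$, $P(B\mid x,a)=1$ for all $a$.

A set is closed as soon as one fully randomized policy stays in it from almost all of its points. In particular, the support of a full flow is closed.

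The restriction $\mu'$ of a flow $\mu$ to $B\times A$, with $B$ closed, is again a flow. Indeed, $\mu'P$ is concentrated on $B$, is at most $\bar\mu$, and has mass $\bar\mu(B)$. Then $\mu-\mu'$ is a flow too. It follows that the closed subsets of the support of a full flow form a $\sigma$-field on that support.

**Lemma 2:** Let $\mu_i(dx,da)=m(dx)Q_i(x,da)$ have mass at most one, and let $\|\mu_iP-\bar\mu_i\|\to0$. Suppose that, for a.e. $x$, $Q_i(x,\cdot)$ converges weakly to a finite measure $Q(x,\cdot)$. Then $\mu(dx,da)=m(dx)Q(x,da)$ is a flow, and $\mu(C)\le\liminf\mu_i(C)$.

**Proof:** By weak convergence and Fatou's lemma, $\mu(\chi)\le\liminf\mu_i(\chi)$ for every bounded Borel $\chi\ge0$ that is lower semicontinuous in $a$.

Take $\chi=P(B\mid\cdot,\cdot)$, where $\sup_iQ_i(x,A)$ is bounded on $B$. By bounded convergence,
$$\mu P(B)\le\liminf\bar\mu_i(B)=\bar\mu(B).$$
Such sets exhaust $\mathcal X$ up to a null set, and $\mu P\ll m$. Hence $\mu P\le\bar\mu$. The masses agree, so equality holds.

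Next take $\chi=C+Pl-l+\varepsilon$, with $l$ from (1). This gives $\mu(C)\le\mu(\chi)\le\liminf\mu_i(C)+\varepsilon$. QED.

For $\gamma>0$, call a Borel set $Y$ *$\gamma$-costly* if $\mu(C)\ge\gamma\|\mu\|$ for every full flow carried by $Y$. The next lemma turns this property into a pointwise inequality.

**Lemma 3:** Let $Y$ be $\gamma$-costly. Let $R_1,R_2$ be fully randomized, with one-step costs $C_1,C_2$ and transition kernels $P_1,P_2$. For any $\alpha,\eta>0$ there are a bounded Borel function $l$ and a Borel set $F\subset Y$, with $m(Y\setminus F)<\eta$, such that
$$C_i+P_il-l\ge\frac\gamma2\,1_F-\alpha\qquad\text{a.e. on }Y,\quad i=1,2. \tag{4}$$

**Proof:** Consider the pairs $q=(q_1,q_2)$ of nonnegative functions in $L^1(m)$ that vanish off $Y$ and satisfy $\int(q_1+q_2)\,dm\le1$. Put
$$\mu_q(dx,da)=m(dx)\,[\,q_1(x)R_1(da\mid x)+q_2(x)R_2(da\mid x)\,].$$
Let $\mathcal W$ consist of the $w\in L^\infty(m)$ with $0\le w\le\gamma$ and $\int(\gamma-w)\,dm\le\gamma\eta/3$. For each integer $j$, the pairs $(w,l)$ with $w\in\mathcal W$ and $\|l\|_{L^\infty(m)}\le j$ form a convex weak* compact set. The function
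$$\Phi(q;w,l)=\mu_q(C+Pl-l-w)$$
is affine and norm continuous in $q$. It is affine and weak* continuous in $(w,l)$, because $\mu_qP\ll m$.

If some such pair $(w,l)$ has $\Phi\ge-\alpha$ for all $q$, then $C_i+P_il-l\ge w-\alpha$ a.e. on $Y$. The lemma then holds with $F=Y\cap\{w\ge\gamma/2\}$.

Otherwise the minimax theorem provides, for every $j$, a measure $\mu_j=\mu_{q^j}$ with
$$\mu_j(C)+j\,\|\mu_jP-\bar\mu_j\|\le\bar\mu_j(w)-\alpha/2\qquad\text{for all }w\in\mathcal W.$$
Thus $\|\mu_jP-\bar\mu_j\|\to0$, and $\mu_j(C)\le\bar\mu_j(w)-\alpha/2$ for all $w\in\mathcal W$. Both properties pass to Cesàro means of subsequences. By Komlós's theorem we may therefore suppose that $q^j\to q$ a.e. By Lemma 2, $\mu_q$ is a flow, and it is full and carried by $Y$.

Egorov's theorem gives a set $B$ with $m(B^c)\le\eta/3$ on which $q^j\to q$ uniformly. Taking $w=\gamma1_B$ and using Lemma 2 again, we get
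$$\mu_q(C)\le\gamma\bar\mu_q(B)-\alpha/2<\gamma\|\mu_q\|.$$
This contradicts the assumption on $Y$. QED.

Given $Y$, let $\tau=\inf\{t\ge0:X_t\notin Y\}$. A fully randomized policy $R$ is *$\varepsilon$-good* if, for some $\theta>0$,
$$\mathbf E_m^R\big[e^{\theta(S_n-n\varepsilon)};\ \tau>n\big]\to0\quad\text{geometrically fast.}$$
By Jensen's inequality the same then holds for every smaller positive $\theta$.

Good policies exist. Given $\alpha>0$, take a bounded $h$ with $Th\le h+\alpha/4$, and mix a minimizing choice of action with a small proportion of $R^0$. Under the resulting fully randomized policy $R$, the variables
$$C(X_t,\Delta_t)+h(X_{t+1})-h(X_t)-\alpha/2$$
have nonpositive conditional means. By (3), for all sufficiently small $\theta>0$,
$$\sup_x\mathbf E_x^Re^{\theta(S_n-n\alpha)}\to0\quad\text{geometrically fast.} \tag{5}$$

In the next lemma it is essential that $\theta$ and $M$ do not depend on $\eta$.

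**Lemma 4:** Let $Y$ be $\gamma$-costly, let $0<\varepsilon'<\varepsilon\le\gamma/4$, and let $R_1$ be $\varepsilon$-good. There are $\theta>0$ and $M<\infty$ such that, for every $\eta>0$, some $\varepsilon'$-good policy $R$ satisfies
$$\int\|R(\cdot\mid x)-R_1(\cdot\mid x)\|\,m(dx)<\eta, \tag{6}$$
$$\sum_{n\ge0}\mathbf E_m^R\big[e^{\theta(S_n-n\varepsilon)};\ \tau>n\big]\le M. \tag{7}$$

**Proof:** Put $\alpha=\varepsilon'/4$, and let $R_2$ be a fully randomized policy satisfying (5). Define kernels on $Y$ by
$$K_1(x,B)=\int e^{\theta(C(x,a)-\varepsilon)}P(B\mid x,a)R_1(da\mid x),$$
$$K_2(x,B)=\int e^{\theta(C(x,a)-\alpha)}P(B\mid x,a)R_2(da\mid x).$$
Let $m_Y$ be the restriction of $m$ to $Y$. Fix $\theta$ so small that the measure $W_\infty=\sum_{n\ge0}m_YK_1^n$ and the number $L=\sup_x\sum_{n\ge0}K_2^n(x,Y)$ are finite. Set $M=(1+L)W_\infty(Y)$.

Now let $\eta$ be given. Since $W_\infty\ll m$, Lemma 3 provides $F$ and $l$ satisfying (4) and $2L\,W_\infty(Y\setminus F)<\eta$. Let $K_F(x,\cdot)=1_F(x)K_1(x,\cdot)$, and put
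$$W=\sum_{n\ge0}m_YK_F^n,\qquad U_1=W|_F,\qquad U_2=\sum_{n\ge0}(W|_{Y\setminus F})K_2^n,\qquad U=U_1+U_2 .$$
These weighted occupation measures correspond to using $R_1$ until $F$ is left and $R_2$ afterwards. We have $U(Y)\le M$ and $U_2(Y)<\eta/2$, and
$$U=m_Y+U_1K_1+U_2K_2. \tag{8}$$

Choose finite densities $u_i=dU_i/dm$ such that $u_1=0$ off $F$ and $u=u_1+u_2\ge1$ on $Y$. Define $R$ as follows. At $X_t=x\in Y$, draw an index $I_t=i$ with probability $u_i(x)/u(x)$, and choose the action by $R_i$. Off $Y$, use $R_1$. This policy is fully randomized. The integral in (6) is at most $2\int_Y(u_2/u)\,dm\le2U_2(Y)<\eta$.

For the kernel $K=(u_1K_1+u_2K_2)/u$, equation (8) reads $U=m_Y+UK$. Hence $\sum_nm_YK^n\le U$. If $N_n$ counts the times $t<n$ with $I_t=1$, this gives
$$\sum_{n\ge0}\mathbf E_m^R\big[e^{\theta(S_n-\varepsilon N_n-\alpha(n-N_n))};\ \tau>n\big]\le M. \tag{9}$$
Since $\alpha<\varepsilon$, (7) follows.

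It remains to show that $R$ is $\varepsilon'$-good. Put
$$V_n=S_n-\varepsilon N_n-\alpha n,\qquad V_n'=2\varepsilon N_n-S_n-\alpha n.$$
For $0<s\le\theta/4$, (9) and Jensen's inequality give $\mathbf E_m^R[e^{4sV_n};\tau>n]\le M^{4s/\theta}$.

Before time $\tau$, index 1 is drawn only in $F$. Also $2\varepsilon\le\gamma/2$. By (4), the variables
$$\xi_t=1_{\{\tau>t\}}\big[2\varepsilon1_{\{I_t=1\}}-C(X_t,\Delta_t)-l(X_{t+1})+l(X_t)-\alpha\big]$$
therefore have nonpositive conditional means. If $B$ bounds them, (3) gives
$$\mathbf E_m^R[e^{2sV_n'};\tau>n]\le e^{4s\|l\|+2ns^2B^2}.$$
Finally, $S_n-n\varepsilon'=2V_n+V_n'-\alpha n$. By the Cauchy–Schwarz inequality,
$$\mathbf E_m^R\big[e^{s(S_n-n\varepsilon')};\ \tau>n\big]\le M^{2s/\theta}e^{2s\|l\|}e^{n(s^2B^2-s\alpha)}.$$
For small $s$ the right side decreases geometrically. QED.

**Lemma 5:** If $Y$ is $\gamma$-costly, there is a stationary policy $R$ such that $\limsup S_n/n\le0$ holds $\mathbf P_m^R$-almost surely on $\{\tau=\infty\}$.

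**Proof:** For stationary policies $R,R'$ and an event $E$ determined by the history up to $X_n$, coupling gives
$$|\mathbf P_m^R(E)-\mathbf P_m^{R'}(E)|\le\sum_{t<n}\mathbf E_m^R\|R(\cdot\mid X_t)-R'(\cdot\mid X_t)\|. \tag{10}$$
For fixed $R$ and $n$, the right side tends to zero with $\int\|R-R'\|\,dm$, because the laws of the $X_t$ are absolutely continuous.

Let $\varepsilon_j=2^{-j-1}\gamma$ and $n_0=0$, and start with an $\varepsilon_1$-good policy $R_1$. Given an $\varepsilon_j$-good policy $R_j$, take $\theta_j,M_j$ from Lemma 4 with $\varepsilon'=\varepsilon_{j+1}$. First choose $n_j>n_{j-1}$ such that
$$M_je^{-\theta_j\varepsilon_jn_j}\le2^{-j}.$$
Then obtain $R_{j+1}$ from Lemma 4, taking $\eta\le2^{-j}$ so small that probabilities of events up to time $n_j$ change by at most $2^{-j}$.

For a.e. $x$, the measures $R_j(\cdot\mid x)$ converge in total variation. Let $R$ be their limit, defined as $R^0$ on the exceptional set. By (10), probabilities of events with a finite horizon converge to those under $R$.

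Let $E_j$ be the event that $S_n>2\varepsilon_jn$ and $\tau>n$ for some $n\in[n_j,n_{j+1}]$. By (7) and Markov's inequality, $\mathbf P_m^{R_{j+1}}(E_j)\le2^{-j}$. Therefore
$$\mathbf P_m^R(E_j)\le2^{-j}+\sum_{i>j}2^{-i}=2^{1-j}.$$
Almost surely only finitely many $E_j$ occur. QED.

We turn to the case in which cheap flows exist but an optimal one does not.

**Lemma 6:** Let $H$ be the support of a full flow. Suppose that

(a) $H$ carries no nonzero flow with $\mu(C)\le0$;

(b) no closed subset of $H$ of positive measure is $\gamma$-costly for any $\gamma>0$.

Then there is a stationary policy under which $\limsup S_n/n\le0$ almost surely, from a.e. $x\in H$.

**Proof:** Let $\mathcal I$ be the $\sigma$-field of closed subsets of $H$.

*Step 1. For each $\varepsilon>0$, $H$ carries a full flow $\mu$ with*
$$\mu(C)\le\varepsilon,\qquad\bar\mu(B)=m(B)\quad\text{for all }B\in\mathcal I. \tag{11}$$

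Let $H'\in\mathcal I$ have positive measure. By (b), it carries a full flow $\mu'$ with $\mu'(C-\varepsilon)<0$. Apply the Hahn decomposition on $\mathcal I$ to the signed measure $B\mapsto\int_{B\times A}(C-\varepsilon)\,d\mu'$. This gives a negative set $E\in\mathcal I$ of positive $m$-measure inside the support of $\mu'$.

Multiply $\mu'$ by the Radon–Nikodym derivative of $m|_E$ with respect to $\bar\mu'$, both taken as measures on $\mathcal I$. Restrictions to closed sets are flows, so by monotone approximation the result $\mu_E$ is a full flow. It satisfies
$$\mu_E(C)\le\varepsilon m(E),\qquad\bar\mu_E(B)=m(B\cap E)\quad(B\in\mathcal I).$$
A maximal disjoint family of sets $E$ of positive measure admitting such a flow is countable and exhausts $H$. The sum of the corresponding flows satisfies (11).

*Step 2. If $\mu^i(dx,da)=m(dx)Q^i(x,da)$ is such a flow for $\varepsilon=1/i$, then $Q^i(\cdot,A)\to0$ in measure.*

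Otherwise $\int\min\{Q^i(x,A),1\}\,m(dx)\ge b>0$ along a subsequence. Apply Komlós's theorem and diagonalization to the functions $\int\chi(a)Q^i(\cdot,da)$, where $\chi$ runs through a countable dense set of continuous functions on $A$ that contains $1$. The Cesàro means of a further subsequence then converge weakly, for a.e. $x$, to some $Q(x,\cdot)$.

By concavity and bounded convergence, $\int\min\{Q(x,A),1\}\,m(dx)\ge b$. Lemma 2 now gives a flow that contradicts (a).

*Step 3. The policy.* By (1), choose bounded functions $l_k$ with
$$c_k=C+Pl_k-l_k+2^{-k}\ge0,$$
and put $\lambda_k=1+\max_{j\le k}\|l_j\|$. By Steps 1 and 2, we can choose in succession full flows $\mu_k(dx,da)=m(dx)q_k(x)R_k(da\mid x)$, carried by $H$ and satisfying (11) with $\varepsilon=2^{-k}$, such that
$$\int\min\{q_k,\ 1+q_1+\dots+q_{k-1}\}\,dm\le2^{-k}\lambda_k^{-4}. \tag{12}$$
By (12), $q=\sum_kq_k$ is finite a.e. Applying (11) to the support of $\mu_1$ shows that $q>0$ a.e. on $H$.

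At $X_t=x$, let $R$ draw $I_t=k$ with probability $q_k(x)/q(x)$ and choose the action by $R_k$. Where this ratio is undefined, take $I_t=1$. The policy $R$ is fully randomized, and the $\sigma$-finite measure $G=q\,m$ is invariant for its transition kernel $P_R$. So the measure $\mathbf P_G=\int\mathbf P_x^R\,G(dx)$ on sequences $(X_t,I_t,\Delta_t)$ is shift invariant.

Define
$$\Gamma_t=c_{I_t}(X_t,\Delta_t)+1_{\{I_t\ne I_{t+1}\}}\lambda^4_{\max(I_t,I_{t+1})}\ \ge0 .$$
The first term has $\mathbf P_G$-integral $\sum_k\mu_k(c_k)\le\sum_k2^{1-k}$. Since $\mu_jP=q_jm$, we have $\mathbf P_G\{I_0=j,I_1=k\}=\int_H q_jq_k/q\,dm$. By (12), the second term also has integral at most $\sum_k2^{1-k}$. Thus $\Gamma_0$ is integrable.

*Step 4. From a.e. $x\in H$, $\sum_{t<n}\Gamma_t=o(n)$ almost surely.*

For $s>0$, the event $E=\{\limsup n^{-1}\sum_{t<n}\Gamma_t>s\}$ is shift invariant. It has finite $\mathbf P_G$-measure by the ergodic theorem. Hence $v(x)=\mathbf P_x^R(E)$ satisfies $0\le v\le1$, $P_Rv=v$ and $\int v\,dG<\infty$. It follows that
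$$\int[v(X_1)-v(X_0)]^2\,d\mathbf P_G=2\int v^2\,dG-2\int v\,P_Rv\,dG=0 .$$
For $r>0$, the set $B=H\cap\{v>r\}$ is therefore closed, and $G(B)<\infty$. But (11) gives $G(B)=\sum_km(B)$, so $m(B)=0$. Thus $v=0$ a.e. on $H$, which proves the claim.

*Step 5. The cost.* Let $\xi_t=l_{I_t}(X_{t+1})-Pl_{I_t}(X_t,\Delta_t)$. Express $C(X_t,\Delta_t)$ through $c_{I_t}$ and sum over $t$. The terms $l_{I_t}(X_t)-l_{I_t}(X_{t+1})$ telescope except where the index changes, so
$$S_n\le2\sum_{t<n}\Gamma_t+\lambda_{I_0}+\lambda_{I_n}+\sum_{t<n}\xi_t .$$
Looking at the last change of index shows that $\lambda_{I_n}^4\le\lambda_{I_0}^4+\sum_{t<n}\Gamma_t=o(n)$.

Consequently $\xi_t$ eventually equals $\xi_t1\{\lambda_{I_t}^4\le t\}$. These truncated variables are martingale differences with variances at most $4\sqrt t$. Since $\sum_t t^{-3/2}<\infty$, the martingale strong law gives $\sum_{t<n}\xi_t=o(n)$. Every term in the bound on $S_n$ is thus $o(n)$. QED.

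**Proof of Theorem 1:** The flows with $\mu(C)\le0$ are stable under countable positive combinations of finite mass. One of them therefore has a largest support $Z$, up to null sets. Likewise, among the full flows carried by $\mathcal X\setminus Z$, one has a largest support $D$.

A countable union of closed $\gamma$-costly subsets of $D$ is $\gamma$-costly, as one sees by making the sets disjoint and restricting a flow to each. Hence $D$ has a largest closed $(1/k)$-costly subset $D_k$, and these sets increase with $k$. Put $D_0=\emptyset$, and partition $\mathcal X$ into
$$Z,\qquad D_k\setminus D_{k-1}\ \ (k\ge1),\qquad H=D\setminus\bigcup_kD_k,\qquad Y=\mathcal X\setminus(Z\cup D).$$
We define $R^*$ on each piece.

* On $Z$, use the policy obtained by disintegrating the flow that defines $Z$. If $m(Z)>0$, the normalized flow gives a stationary process that stays in $Z$. For this process $S_n/n$ converges to a limit with mean at most zero. The limit is nonnegative by Lemma 1, so it is zero.
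* On the closed, $(1/k)$-costly set $D_k\setminus D_{k-1}$, use Lemma 5.
* The closed set $H$ is the support of a full flow. It satisfies (a) and (b) by the maximality of $Z$ and of the $D_k$. Use Lemma 6.
* The set $Y$ carries no nonzero full flow, by the maximality of $D$. It is therefore $1$-costly. Use Lemma 5.

From a.e. state outside $Y$, the process stays in its initial piece and $\limsup S_n/n\le0$ almost surely.

Now start with law $m$. On paths that stay in $Y$ forever, the same inequality holds by Lemma 5. On the other paths, the first state outside $Y$ has an absolutely continuous law, so the inequality holds by the Markov property. Together with Lemma 1, this shows that $S_n/n\to0$ almost surely. Since $\nu\le2m$, part (i) follows by bounded convergence.

For (ii), take $\nu$ equivalent to the dominating measure. From any initial state, $X_1$ almost surely lies in the set where (2) holds. Hence (2) holds everywhere. QED.

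## 3. Necessity of Randomization and of the Exceptional Set

Under Ross's hypotheses, one deterministic stationary policy is optimal from all states. Each of these two features can be lost as soon as $\|f_n\|$ is allowed to grow. That randomization can help in denumerable models is an old observation (see [3]); part (i) below adds control of the growth rate.

**Theorem 2:** Let $1\le b_1\le b_2\le\cdots$ tend to infinity. There are models with two actions, bounded costs and deterministic transitions, satisfying (I) and $\|f_n\|\le b_n$ for all $n$, of each of the following kinds.

(i) $\mathcal X$ is denumerable, and no stationary deterministic policy is optimal from any state. The inequality $g+h\ge Th$ has no real-valued solution bounded below, and no stationary policy has an invariant distribution with average cost $g$.

(ii) $\mathcal X$ is a complete separable metric space, and every stationary policy, randomized or not, fails to be optimal from some state.

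**Proof:** Replacing $b_n$ by $\min(b_n,\sqrt n)$, we may suppose that $b_n=o(n)$. It suffices to obtain $\|g_n\|\le24b_n$. This gives (I) with $g=0$, and dividing the costs by 48 then gives $\|f_n\|\le b_n$.

Put $r_n=\sqrt{b_n}$ and $N(t)=\min\{n\ge1:r_n\ge t\}$. For $k\ge1$ let
$$\ell_k=kN(k),\qquad p_k=k+\ell_k,\qquad e_k=1/N(p_{k+1}).$$
The $p_k$ increase strictly, and $p_1=2$.

(i) The state space $\mathcal S$ consists of a ladder $0,1,2,\dots$ and, for each $k$, a separate cycle of $p_k$ states. Ladder states cost 1. The first $k$ states of cycle $k$ cost 1, and its other states cost $-(k-e_k)/\ell_k$ each. A full lap thus costs $e_k$.

The first action moves one step up the ladder or around the cycle. The second action sends ladder state $p_k$ to the first state of cycle $k$, and sends every other state to 0.

Costs are nonincreasing along a lap. So for a stay of $j$ steps in cycle $k$ that begins at its first state,
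$$je_k/p_k\ \le\ \text{cost of the stay}\ \le\ k+je_k. \tag{13}$$

In an $n$-step path, only an initial incomplete lap can therefore make a negative contribution. That contribution is at least $-\min\{k,n/N(k)\}$. If $n\ge N(k)$ then $k\le r_n$, and otherwise $n/N(k)\le1$. Hence $g_n\ge-r_n$.

From any state one can reach 0 in two steps, climb to $p_k$, and remain in cycle $k$. This gives $g_n\le p_k+3+k+ne_k$. Take the least $k$ with $n<N(p_{k+1})$. Then $ne_k\le1$, and either $k=1$ or $p_k\le r_n$. Thus
$$\|g_n\|\le8r_n. \tag{14}$$

By (13), every path that returns to its starting state has positive cost. Under a stationary deterministic policy, the trajectory is either eventually periodic or eventually climbs the ladder forever. In both cases its average cost is positive, whereas the optimal cost is zero by Theorem 1.

If $h\ge Th$ with $h$ real-valued and bounded below, a minimizing deterministic policy would have $S_n\le h(X_0)-\inf h$, which is impossible. Finally, in a positive recurrent class of a stationary policy, the average cost is the mean cost of a return path divided by its mean length. This is positive, so every invariant distribution has positive cost.

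(ii) We run the preceding model in blocks, and let the state list the blocks still to come. Let $\mathcal X$ consist of the sequences
$$x=((s_0,d_0),(s_1,d_1),\dots),\qquad s_i\in\mathcal S,\quad d_i\in\{1,2,\dots\},\quad d_{i+1}\ge d_i+N(d_i).$$
It is a topologically closed subset of a countable product of countable discrete spaces.

The cost at $x$ is the cost of $s_0$. If $d_0>1$, an action moves $s_0$ as in (i) and reduces $d_0$ by one. If $d_0=1$, either action deletes the first pair. So block $i$ starts at $s_i$, whatever was done earlier, and lasts $d_i$ steps.

We have $d_i\ge i+1$, and hence $d_i\ge N(i)$ for $i\ge1$. The first $n$ steps therefore meet at most $r_n+2\le3r_n$ blocks. The least cost is the sum of the least costs within those blocks, so (14) gives $\|g_n\|\le24b_n$.

Suppose that a stationary policy $R$ is optimal from every state, and write $J_n(x)=\mathbf E_x^RS_n$. The Borel sets
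$$E_j=\{x:J_n(x)\le n/8\text{ for all }n\ge j\}$$
cover $\mathcal X$. By the Baire category theorem and the Baire property of Borel sets [13], some $E_j$ is comeager among the sequences beginning with some finite word $w$. Let $t$ be the total duration of $w$, and $d$ its last duration. Fix an integer $n_0\ge\max\{j,\,3t,\,d+N(d)\}$.

If $y$ has first duration at least $n_0$, the concatenation $wy$ is a state, and it leads to $y$ in $t$ steps. If also $wy\in E_j$, then
$$J_{n_0}(y)\le(n_0+t)/8+t\le n_0/2.$$
Hence the set
$$\mathcal N=\{y:\ d_0(y)\ge n_0,\ J_{n_0}(y)>n_0/2\}$$
is meager.

On each set of states with a given first pair, each of the two transition maps is a homeomorphism onto an open set. So the states from which $\mathcal N$ can be reached also form a meager set.

Put $t_i=d_0+\dots+d_{i-1}$. The states with $s_i=0$ and $d_i\ge it_i$ for infinitely many $i$ form a dense $G_\delta$. Choose such a state $x$ from which $\mathcal N$ cannot be reached.

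Consider one of these blocks with $d_i>n_0$, and its first $n=d_i-n_0$ steps. Let $L$, $L'$ and $L''$ be the numbers of these steps spent on the ladder, in cycles $k\ge n_0$, and in cycles $k<n_0$, respectively.

Suppose a lap of a cycle $k\ge n_0$ begins during these steps. By (13), the total cost of the next $n_0$ steps is nonnegative, and it equals $n_0$ if the process stays in the cycle. The present state is not in $\mathcal N$, and $R$ is stationary. So the conditional probability of continuing into another lap is at most $1/2$.

The expected number of laps begun in cycle $k$ is therefore at most twice the expected number of entries. Each lap takes at most $p_k$ steps, and each entry is preceded by its own climb through $p_k+1$ ladder states. Hence $\mathbf EL'\le2\mathbf EL$, and so $n\le3\mathbf EL+\mathbf EL''$.

Let $\kappa$ be the least of $1/3$ and the numbers $e_k/p_k$ with $k<n_0$. By (13), the expected cost of these $n$ steps is at least $\mathbf EL+\kappa\mathbf EL''\ge\kappa n$. Thus
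$$J_{t_i+d_i-n_0}(x)\ge\kappa(d_i-n_0)-t_i .$$
Since $t_i\le d_i/i$ for the infinitely many blocks in question, $\phi(x,R)\ge\kappa>0$. This contradicts the optimality of $R$. QED.

## 4. Concluding Remarks

The order $o(n)$ in Theorem 1 cannot be relaxed to $\|f_n\|\le\delta n$ for any fixed $\delta>0$. Let each state $i=0,1,2,\dots$ cost $\delta$. From $i$, allow a move either to $i+1$ or to an absorbing state of cost $\delta/(i+1)$. Then $\|f_n\|\le\delta n$. From state 0 the infimum of the average costs is zero, and no policy attains it.

Ross [16, Theorem 5] verifies equicontinuity for models whose costs are continuous in the state and whose transition densities are $L^1$-continuous in the state, provided the relative costs are uniformly bounded. If randomization is allowed, Theorem 1(ii) gives a stationary policy that is optimal from every state without either continuity condition, and with $o(n)$ in place of boundedness.

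Our theorem needs bounded costs, and (I) is uniform in the state. It therefore does not contain the results of [5], [6], [18], [19] and [21] on unbounded costs or pointwise bounds. We also leave open whether equicontinuity of $\{f_n\}$ could replace the densities in Theorem 1(ii).
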